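# Persuasion Duality by Market Clearing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dworczak and Kolotilin (2024) proved strong duality for Bayesian persuasion with a compact metric state space and a Lipschitz objective. I give a short proof. Bayes plausibility is dropped, and the Sender trades states with an auctioneer whose prices may be slightly steeper than the objective. An equilibrium exists by compactness and separation in $\mathbb R^n$. One kind of deviation shows that the market clears, so the equilibrium solves the primal and the dual problem at once.

The same equilibrium yields their other general results in a few lines each: no duality gap for upper semi-continuous objectives, the characterization of dual attainment, and Lipschitz continuity of the concave closure. I also shorten their construction of prices for moments.

## 1 Introduction

In the persuasion problem of Kamenica and Gentzkow (2011), a Sender chooses a distribution of posterior beliefs whose average is the prior. Kolotilin (2018), Dworczak and Martini (2019), and Dizdar and Kováč (2020) showed how prices certify optimality in one-dimensional versions of this problem. Dworczak and Kolotilin (2024), henceforth DK, proved that such prices exist on any compact metric state space, provided that the objective is Lipschitz in the Kantorovich–Rubinstein distance.

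DK first show that the value of the problem is Lipschitz in the prior, using an optimal transport plan and three disintegrations. They then close the duality gap with the Fenchel–Moreau theorem. Finally, they obtain prices from a theorem of Gale (1967) and a description of the dual of the normed space of measures.

This paper proves the theorem without those tools (Section 3). Let the Sender choose any distribution of posteriors and pay for the difference between its average and the prior. Let an auctioneer choose the prices, subject to a Lipschitz bound $K$. This market has an equilibrium (Lemma 1). If the market does not clear, the auctioneer collects $K$ per unit of distance between the average posterior and the prior. But a Sender with an $L$-Lipschitz objective never pays more than $L$ per unit, because she can substitute cheaper states. So the market clears when $K>L$ (Lemma 2), and this is strong duality.

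Other choices of $K$ give DK's remaining general duality theorems. Section 4 gives a short proof of their theorem on prices for moments.

The closest earlier arguments come from weak optimal transport (Backhoff-Veraguas, Beiglböck, and Pammer, 2019; Beiglböck, Pammer, Riess, and Schrott, 2025). There, a general duality theorem is proved first and the dual variables are made Lipschitz afterwards. The proof here needs no prior duality theorem. I compare the approaches, and credit the individual ingredients, after stating the main result. The theorems are DK's, and the contribution is the proof.

## 2 Model

Let $(\Omega,\rho)$ be a compact metric space. The set $\Delta(\Omega)$ of Borel probability measures is compact and metrizable in the weak$^\star$ topology, and so is $\Delta(\Delta(\Omega))$. Write $\langle f,\mu\rangle=\int f\,d\mu$. The topology of $\Delta(\Omega)$ is induced by the Kantorovich–Rubinstein distance (Villani, 2009, Chapter 6),
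$$
\|\mu-\eta\|:=\sup\{\langle f,\mu-\eta\rangle:\ f\text{ is 1-Lipschitz on }\Omega\}.
$$
The average of $\tau\in\Delta(\Delta(\Omega))$ is the belief $\bar\tau=\int\mu\,d\tau(\mu)$. It satisfies $\langle f,\bar\tau\rangle=\int\langle f,\mu\rangle\,d\tau(\mu)$ for every continuous $f$, so it is continuous in $\tau$.

Fix a prior $\mu_0\in\Delta(\Omega)$, not necessarily of full support, and a bounded upper semi-continuous objective $V:\Delta(\Omega)\to\mathbb R$. By the portmanteau theorem, $\int V\,d\tau$ is upper semi-continuous in $\tau$. The primal problem is
$$
\widehat V(\mu_0):=\sup\Big\{\int V\,d\tau:\ \tau\in\Delta(\Delta(\Omega)),\ \bar\tau=\mu_0\Big\},\tag{P}
$$
and $\widehat V$ is the *concave closure* of $V$.

A *price function* is a Lipschitz function $p:\Omega\to\mathbb R$. It is *feasible*, written $p\in\mathcal P(V)$, if $\langle p,\mu\rangle\ge V(\mu)$ for all $\mu\in\Delta(\Omega)$. The dual problem is
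$$
\overline V(\mu_0):=\inf\{\langle p,\mu_0\rangle:\ p\in\mathcal P(V)\}.\tag{D}
$$

Integrating the feasibility constraint gives $\int V\,d\tau\le\langle p,\bar\tau\rangle$ for every $\tau$. Since no disclosure is always available, we obtain weak duality:
$$
V(\mu)\le\widehat V(\mu)\le\overline V(\mu)\le\langle p,\mu\rangle\quad\text{for all }\mu\in\Delta(\Omega),\ p\in\mathcal P(V).\tag{W}
$$

## 3 Duality

Fix $K\ge0$. A **$K$-equilibrium** consists of a distribution $\tau\in\Delta(\Delta(\Omega))$ and a $K$-Lipschitz price function $p\in\mathcal P(V)$ such that
$$
\langle p,\mu_0\rangle=\int V\,d\tau-K\|\bar\tau-\mu_0\|.\tag{E}
$$
The definition does not require $\bar\tau=\mu_0$. To explain the name, rearrange (E) as
$$
\int\big[\langle p,\mu\rangle-V(\mu)\big]\,d\tau(\mu)+\big[K\|\bar\tau-\mu_0\|-\langle p,\bar\tau-\mu_0\rangle\big]=0.
$$
Both brackets are non-negative. Hence (E) is equivalent to the two conditions
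$$
V(\mu)=\langle p,\mu\rangle\quad\text{for $\tau$-almost all }\mu,\tag{E1}
$$
$$
\langle p,\bar\tau-\mu_0\rangle=K\|\bar\tau-\mu_0\|.\tag{E2}
$$
By (E1), the Sender buys only beliefs that maximize her profit $V(\mu)-\langle p,\mu\rangle$. By (E2), the auctioneer maximizes the value of excess demand among $K$-Lipschitz prices.

**Lemma 1 (Existence).** *For every $K\ge0$, there is a $K$-equilibrium.*

*Proof.* See Appendix A.1. ∎

**Lemma 2 (Market clearing).** *If $V$ is $L$-Lipschitz and $K>L$, then every $K$-equilibrium satisfies $\bar\tau=\mu_0$.*

*Proof.* See Appendix A.2. ∎

The idea of Lemma 2 is that the Sender never buys a state $\omega$ with $p(\omega)>p(a)+L\rho(\omega,a)$ for some state $a$. Buying $a$ instead would save her more than it reduces her objective. Thus $p$ coincides with an $L$-Lipschitz minorant on the states that she buys. This is compatible with (E2) only if excess demand is zero.

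The main result, DK's Corollary 2, follows.

**Theorem 1 (Strong duality).** *If $V$ is Lipschitz, then (P) and (D) have optimal solutions, and $\widehat V(\mu_0)=\overline V(\mu_0)$.*

*Proof.* Take $K$ above the Lipschitz constant of $V$, and let $(\tau,p)$ be a $K$-equilibrium. By Lemma 2, $\tau$ is feasible for (P), and (E) reads $\langle p,\mu_0\rangle=\int V\,d\tau$. By (W), both $\tau$ and $p$ are optimal. ∎

Several ingredients are classical. Lemma 1 is an instance of the minimax theorem of Kneser (1952) and Fan (1953), and Appendix A.1 gives the usual argument in full. Adding a price-setting player, and imposing a bound that proves harmless in equilibrium, are devices of Arrow and Debreu (1954). The condition $K>L$ is familiar from exact penalization (Clarke, 1983), and the formula for the Lipschitz minorant goes back to McShane (1934).

Within persuasion, the Walrasian reading of prices is due to Dworczak and Martini (2019). Dizdar and Kováč (2020) and Kolotilin, Corrao, and Wolitzky (2022) obtain dual attainment from compact sets of prices in models with one-dimensional actions. Arieli, Babichenko, and Sandomirskiy (2023) derive a dual formula for multi-receiver persuasion from a zero-sum game. Kolotilin and Wolitzky (2026) use a related Lipschitz duality to study competitive many-to-one matching.

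The connection with weak optimal transport is the closest. Theorem 3.1 of Backhoff-Veraguas et al. (2019), applied with a one-point first marginal and cost $-V$, gives the absence of a duality gap. For convex Lipschitz costs, their Lemma 5.7 restricts the dual to Lipschitz potentials. Beiglböck et al. (2025, Section 2) obtain Lipschitz dual optimizers by regularizing feasible potentials. The shortest proof of Theorem 1 that I can assemble from these ideas has three steps, in addition to primal attainment:

1. Prove that there is no duality gap, by convex duality in a space of measures.
2. Prove that the largest $L$-Lipschitz minorant of a feasible price is feasible, by measurably sending every state to a nearly cheapest substitute.
3. Pass to the limit along a minimizing sequence of such minorants.

Here, Lemma 1 replaces steps 1 and 3 and the separate proof of primal attainment, and it uses separation only in $\mathbb R^n$. Step 2 shrinks to moving the mass of one open set to one point, because the minorant never has to be feasible. I have not found this market-clearing argument in the literature.

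The remaining results of this section carry the same numbers as in DK. The first comes from letting $K\to\infty$ in Lemma 1. It requires only the standing assumptions on $V$.

**Theorem 2 (No duality gap and primal attainment).** *Problem (P) has an optimal solution, and $\widehat V(\mu_0)=\overline V(\mu_0)$.*

**Corollary 1 (Complementary slackness).** *Let $\bar\tau=\mu_0$ and $p\in\mathcal P(V)$. Then $\tau$ and $p$ are both optimal if and only if $V(\mu)=\langle p,\mu\rangle$ for all $\mu\in\operatorname{supp}\tau$.*

*Proof.* See Appendix A.3 for both statements. ∎

A *supergradient* of $\widehat V$ at $\mu_0$ is a price function $p$ with $\widehat V(\mu)\le\langle p,\mu\rangle$ for all $\mu$, and with equality at $\mu_0$. DK say that $\widehat V$ has *bounded steepness* at $\mu_0$ if condition 3 below holds for some $K$. Applying Lemma 1 with this $K$ replaces their appeal to Gale's theorem.

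**Theorem 3 (Dual attainment).** *The optimal solutions to (D) are exactly the supergradients of $\widehat V$ at $\mu_0$. For each $K\ge0$, the following are equivalent:*

1. *(D) has a $K$-Lipschitz optimal solution.*
2. *$\widehat V$ has a $K$-Lipschitz supergradient at $\mu_0$.*
3. *$\widehat V(\mu)-\widehat V(\mu_0)\le K\|\mu-\mu_0\|$ for all $\mu\in\Delta(\Omega)$.*

*Proof.* See Appendix A.4. ∎

The last result is the hardest step in DK's proof of strong duality. Here it is a consequence of strong duality.

**Theorem 4 (Lipschitz preservation).** *If $V$ is $L$-Lipschitz, then so is $\widehat V$, and (D) has an $L$-Lipschitz optimal solution at every prior.*

*Proof.* See Appendix A.5. ∎

## 4 Moment persuasion

Now let $\Omega\subset\mathbb R^N$ be compact, with the Euclidean metric, and let $X$ be its convex hull. Suppose that $V(\mu)=v(m(\mu))$, where $v:X\to\mathbb R$ and $m(\mu)=\int\omega\,d\mu(\omega)$. As in DK's argument, take $\Omega$ to be the support of $\mu_0$.

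Let $\Pi(\mu_0)$ be the set of distributions $\pi$ of $(x,\omega)\in X\times\Omega$ under which $\omega$ has law $\mu_0$ and $\mathbb E_\pi[\omega\mid x]=x$. The moment persuasion problem is to
$$
\text{maximize }\int v(x)\,d\pi\quad\text{over }\pi\in\Pi(\mu_0).\tag{P$_{\rm M}$}
$$
The next result is DK's Theorem 5.

**Theorem 5 (Prices for moments).** *Let $v$ be $L$-Lipschitz. Then (D) has an optimal solution. Every optimal solution $p$ extends to a function $\bar p:X\to\mathbb R$ such that, for each $\pi$ that solves* (P$_{\rm M}$):

1. *$\bar p$ is convex and $L$-Lipschitz, $\bar p\ge v$, and $\int v(x)\,d\pi=\langle\bar p,\mu_0\rangle$.*
2. *For some measurable $q:X\to\mathbb R^N$ with $|q|\le L$,*
$$
\bar p(y)=\sup_{x\in X}\{v(x)+q(x)\cdot(y-x)\}\quad\text{for all }y\in X,\tag{Q}
$$
*and $\bar p(\omega)=v(x)+q(x)\cdot(\omega-x)$ for $\pi$-almost all $(x,\omega)$.*

*Conversely, let $v$ be merely bounded and measurable. If $\pi\in\Pi(\mu_0)$ and some $\bar p$ satisfy condition 1 or condition 2, then $\pi$ solves* (P$_{\rm M}$).

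*Proof.* See Appendix A.6. ∎

DK price a moment $y$ by the cheapest belief with mean exactly $y$. That function can be discontinuous, and most of their proof goes into finding slopes $q(x)$ of norm at most $L$. It is easier to let the mean miss its target, at a charge of $L$ per unit of distance:
$$
g(y):=\inf_{\mu\in\Delta(\Omega)}\{\langle p,\mu\rangle+L|y-m(\mu)|\},\qquad y\in\mathbb R^N.\tag{G}
$$
This is the standard Lipschitz regularization of their function. It is convex and $L$-Lipschitz on all of $\mathbb R^N$, so its subgradients supply $q$. From that point on, the proof follows theirs.

## 5 Concluding remarks

**Weaker assumptions on the objective.** Lemma 2 uses Lipschitz continuity only to bound the loss from collapsing an open set of states to a point. Theorem 1 therefore also holds for $V_0+V_1$, where $V_0$ is Lipschitz and $V_1$ is any bounded upper semi-continuous function that such collapses never decrease. For example, $V_1$ may subtract a fixed cost whenever a posterior has more than $k$ states in its support.

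**Non-compact state spaces.** Lemma 1 uses compactness both for the Sender's choices and for the auctioneer's. The weak transport results cited above cover Polish spaces, which the present argument does not address.

## A Appendix: Proofs

Theorem 1 depends only on Sections A.1 and A.2.

### A.1 Proof of Lemma 1

The right-hand side of (E) is upper semi-continuous on the compact set $\Delta(\Delta(\Omega))$. Let $\tau$ maximize it, and let $c$ be the maximum. Define
$$
B:=\{p:\ p\text{ is $K$-Lipschitz and }\langle p,\mu_0\rangle=c\}.
$$
It suffices to show that $B$ contains a feasible price function.

The set $B$ is non-empty and convex. It is compact in the supremum norm by the Arzelà–Ascoli theorem, since it is closed and its members satisfy $|p-c|\le K\operatorname{diam}\Omega$.

Suppose that no $p\in B$ is feasible. Then the open sets $\{p:V(\mu)>\langle p,\mu\rangle\}$, indexed by $\mu$, cover $B$. Take a finite subcover, indexed by $\mu_1,\dots,\mu_n$. The compact convex set
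$$
Z:=\big\{\big(V(\mu_i)-\langle p,\mu_i\rangle\big)_{i=1}^n:\ p\in B\big\}\subset\mathbb R^n
$$
is then disjoint from the closed cone $(-\infty,0]^n$. Strict separation gives weights $\lambda_i\ge0$, summing to one, such that $\lambda\cdot z>0$ for all $z\in Z$. For $\sigma=\sum_i\lambda_i\delta_{\mu_i}$, this says that
$$
\int V\,d\sigma>\max_{p\in B}\,\langle p,\bar\sigma\rangle=c+K\|\bar\sigma-\mu_0\|,
$$
where the equality follows from the definition of the distance. This contradicts the maximality of $c$. ∎

### A.2 Proof of Lemma 2

Let $(\tau,p)$ be a $K$-equilibrium, and define
$$
p_L(\omega):=\min_{a\in\Omega}\{p(a)+L\rho(\omega,a)\}.
$$
This function is $L$-Lipschitz, and $p_L\le p$.

We claim that $p_L=p$ on the support of any belief $\mu$ with $V(\mu)=\langle p,\mu\rangle$. Fix $a\in\Omega$, and consider the open set
$$
A:=\{\omega:\ p(\omega)-p(a)>L\rho(\omega,a)\}.
$$
Let $\eta$ be obtained from $\mu$ by moving all the mass in $A$ to $a$. Then $\langle f,\mu-\eta\rangle=\int_A[f(\omega)-f(a)]\,d\mu(\omega)$ for every continuous $f$. Since $p$ is feasible and $V$ is $L$-Lipschitz,
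$$
\int_A[p(\omega)-p(a)]\,d\mu=\langle p,\mu-\eta\rangle\le V(\mu)-V(\eta)\le L\|\mu-\eta\|\le\int_A L\rho(\omega,a)\,d\mu.
$$
By the definition of $A$, this forces $\mu(A)=0$. Being open, $A$ is disjoint from $\operatorname{supp}\mu$. As $a$ was arbitrary, the claim follows.

The claim and (E1) give $\langle p,\bar\tau\rangle=\langle p_L,\bar\tau\rangle$, while $\langle p,\mu_0\rangle\ge\langle p_L,\mu_0\rangle$. Hence, by (E2),
$$
K\|\bar\tau-\mu_0\|=\langle p,\bar\tau-\mu_0\rangle\le\langle p_L,\bar\tau-\mu_0\rangle\le L\|\bar\tau-\mu_0\|.
$$
Since $K>L$, we conclude that $\bar\tau=\mu_0$. ∎

### A.3 Proof of Theorem 2 and Corollary 1

For $K=1,2,\dots$, let $(\tau_K,p_K)$ be a $K$-equilibrium. By (W) and (E),
$$
\inf V\le\overline V(\mu_0)\le\int V\,d\tau_K-K\|\bar\tau_K-\mu_0\|.
$$
Thus $\int V\,d\tau_K\ge\overline V(\mu_0)$ and $\|\bar\tau_K-\mu_0\|\le(\sup V-\inf V)/K$. Let $\tau$ be the limit of a convergent subsequence of $(\tau_K)$. Then $\bar\tau=\mu_0$ by continuity, and $\int V\,d\tau\ge\overline V(\mu_0)$ by upper semi-continuity. Together with (W), this proves Theorem 2.

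By Theorem 2, feasible $\tau$ and $p$ are both optimal if and only if $\int[\langle p,\mu\rangle-V(\mu)]\,d\tau(\mu)=0$. The integrand is non-negative and lower semi-continuous, so the set where it is positive is open. The integral vanishes exactly when this set is disjoint from $\operatorname{supp}\tau$. ∎

### A.4 Proof of Theorem 3

An optimal $p$ is a supergradient, by (W) and Theorem 2. Conversely, a supergradient is feasible because $V\le\widehat V$. It costs $\widehat V(\mu_0)$, so it is optimal by (W). This proves the first assertion, and with it the equivalence of 1 and 2.

If $p$ is a $K$-Lipschitz supergradient, then
$$
\widehat V(\mu)-\widehat V(\mu_0)\le\langle p,\mu-\mu_0\rangle\le K\|\mu-\mu_0\|,
$$
so 2 implies 3. If 3 holds and $(\tau,p)$ is a $K$-equilibrium, then (E) gives
$$
\langle p,\mu_0\rangle\le\widehat V(\bar\tau)-K\|\bar\tau-\mu_0\|\le\widehat V(\mu_0).
$$
So $p$ is optimal by (W), and 1 holds. ∎

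### A.5 Proof of Theorem 4

For every prior $\mu_0$ and every $K>L$, the proof of Theorem 1 gives a $K$-Lipschitz $p\in\mathcal P(V)$ with $\langle p,\mu_0\rangle=\widehat V(\mu_0)$. By (W),
$$
\widehat V(\mu)-\widehat V(\mu_0)\le\langle p,\mu-\mu_0\rangle\le K\|\mu-\mu_0\|\quad\text{for all }\mu.
$$
Let $K\downarrow L$. Since $\mu$ and $\mu_0$ are arbitrary, $\widehat V$ is $L$-Lipschitz. Theorem 3 with $K=L$ then gives an $L$-Lipschitz optimal price function. ∎

### A.6 Proof of Theorem 5

For each unit vector $e$, the function $\omega\mapsto e\cdot\omega$ is 1-Lipschitz. Hence $|m(\mu)-m(\eta)|\le\|\mu-\eta\|$, so $V$ is $L$-Lipschitz and Theorem 1 applies.

Fix an optimal $p$, and define $g$ by (G). The function $g$ is finite because $p$ is bounded. It is $L$-Lipschitz as an infimum of $L$-Lipschitz functions. It is convex because the expression in braces is jointly convex in $(y,\mu)$. Taking $\mu=\delta_y$ shows that $g\le p$ on $\Omega$. Moreover, $g\ge v$ on $X$, because
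$$
\langle p,\mu\rangle+L|y-m(\mu)|\ge v(m(\mu))+L|y-m(\mu)|\ge v(y).
$$

The subdifferential of $g$ has a closed graph and non-empty values in the closed ball of radius $L$. Any correspondence between compact metric spaces with a closed graph and non-empty values has a Borel selection (Aliprantis and Border, 2006, Theorems 18.13 and 18.20). So there is a measurable $q$ with $q(x)\in\partial g(x)$ for all $x\in X$.

Define $\bar p$ by (Q). It is convex and $L$-Lipschitz, and taking $x=y$ shows that $\bar p\ge v$. Also $\bar p\le g$, since
$$
v(x)+q(x)\cdot(y-x)\le g(x)+q(x)\cdot(y-x)\le g(y).
$$
By Jensen's inequality, $\langle\bar p,\mu\rangle\ge\bar p(m(\mu))\ge V(\mu)$ for every $\mu$. Thus the restriction of $\bar p$ to $\Omega$ is feasible and lies below the optimal $p$. The two functions therefore agree $\mu_0$-almost everywhere. By continuity, they agree on $\operatorname{supp}\mu_0=\Omega$.

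For every $\pi\in\Pi(\mu_0)$, the condition $\mathbb E_\pi[\omega\mid x]=x$ gives
$$
\langle\bar p,\mu_0\rangle-\int v(x)\,d\pi=\int\big[\bar p(\omega)-v(x)-q(x)\cdot(\omega-x)\big]\,d\pi,\tag{S}
$$
and the integrand on the right is non-negative by (Q).

Now let $\tau$ solve (P). Draw $\mu$ from $\tau$, draw $\omega$ from $\mu$, and set $x=m(\mu)$. The law of $(x,\omega)$ belongs to $\Pi(\mu_0)$, and by Theorem 1 its value is $\int V\,d\tau=\langle\bar p,\mu_0\rangle$. Hence both sides of (S) vanish at every optimal $\pi$. This completes the proof of conditions 1 and 2.

For the converse, let $\pi'\in\Pi(\mu_0)$ be arbitrary. Under condition 1, the conditional Jensen inequality gives
$$
\int v(x)\,d\pi'\le\int\bar p(x)\,d\pi'\le\langle\bar p,\mu_0\rangle=\int v(x)\,d\pi.
$$
Under condition 2, identity (S) still holds, and its right-hand side is non-negative at $\pi'$ and zero at $\pi$. In either case, $\pi$ is optimal. ∎
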